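\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\wb}{\bar{\mathbf{w}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}

\begin{document}

\title{A Short Convergence Proof for Federated Learning with Scheduled User Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we simplify and correct the convergence analysis that Fu and Ku gave for federated learning (FL) assisted by an unmanned aerial vehicle (UAV). Their theorem is false as printed: its proof takes for granted an inequality that the assumptions do not imply, and a three-user example violates the conclusion. We prove a bound that holds for every participation schedule. Whenever that inequality holds, our bound implies theirs, with the same constants and over the whole range of learning rates. Otherwise it carries a bias term whose coefficient is optimal. The proof consists of two estimates for a single user and one averaging step. It needs no bound on the disagreement between users and no variance computation, and it lowers the dependence on the number $I$ of local updates from $I^2$ to $2I-1$.
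\end{abstract}

\section{Introduction}

Federated learning (FL) trains a shared model by alternating stochastic gradient descent (SGD) on the users' devices with averaging at a server \cite{McMahan}. When an unmanned aerial vehicle (UAV) is the server, energy is scarce, and the system must choose which users train in each time slot and on how much data. Fu and Ku \cite{FuKu} optimize these choices under an accuracy constraint taken from their main theorem, a convergence bound for strongly convex losses \cite[Theorem 1]{FuKu}.

The standard proof of such a bound, due to Stich \cite{Stich} and, for heterogeneous data, to Li \emph{et al.} \cite{Li}, has three parts: a one-step recursion for the average of the local models, a bound on the variance of the averaged gradient, and a bound on the spread of the local models. The three appendices of \cite{FuKu} follow this plan. Sharper rates are obtained from it in \cite{Qu} and, recently, in \cite{Patel}. The analysis of \cite{Scaffold} proceeds by rounds, using a perturbed convexity lemma and a drift lemma, and \cite{Rahimi} treats nonsmooth convex losses under stationary random participation. It is also known that mismatched aggregation weights \cite{Wang} and biased user selection \cite{Cho} leave an error that does not vanish with the learning rate. The bound of \cite{FuKu} has no such term, although it allows arbitrary schedules, and we show that it is false in that generality.

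This paper gives a short proof of the corrected theorem, which contains the bound of \cite{FuKu} in every case where the argument given there is valid. We analyze each user separately, express its progress through its loss at the last broadcast model, and average only afterwards. The ingredients are classical. The one-step SGD inequality is standard, see e.g.\ \cite{Lacoste}. Referring all losses to the starting point of a cycle is the device of Nedi\'c and Bertsekas \cite[Lemma 2.1]{Nedic} for incremental subgradient methods, and theirs is the closest earlier argument that we know. Per-user distance estimates also appear in \cite{FedExP}, for losses with a common minimizer. Our observation is that these ingredients replace all three parts of the standard proof while improving the bound in question. No result of the cited works is used in our proofs.

\section{System Model and Problem Formulation}

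\subsection{FL Model}

The trajectory and radio variables of \cite{FuKu} do not enter its theorem, so we describe only the learning process. There are $K$ users (UEs). UE $k$ has data size $D_k$ and a differentiable loss $f_k:\mathbb{R}^d\to\mathbb{R}$ with minimizer $\w_k^*$. The global loss is $f_G=\sum_{k=1}^K f_k$, its minimizer is $\w^*$, and $\|\w^*-\w_k^*\|^2\le\epsilon_w$ for all $k$.

A schedule $a_k[n]\in\{0,1\}$, fixed in advance, selects a nonempty set of UEs in each slot $n\ge1$. The weights and the loss of slot $n$ are
\begin{equation}
\bar D_k[n]=\frac{a_k[n]D_k}{\sum_j a_j[n]D_j},\qquad F_n=\sum_k\bar D_k[n]f_k .
\end{equation}
The initial model satisfies $\E\|\wb^0\|^2<\infty$, and slot $n$ has two steps.

\subsubsection{Local Update}
Every selected UE starts from the broadcast model $\x_k^0=\wb^{(n-1)I}$ and computes
\begin{equation}\label{local}
\x_k^{t+1}=\x_k^t-\eta\,\g_k^t,\qquad 0\le t<I .
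\end{equation}
Here $\eta>0$ is the learning rate and the slot index is suppressed. The gradient $\g_k^t$ is evaluated on a fresh uniform sample, so its conditional mean given the past is $\nabla f_k(\x_k^t)$.

\subsubsection{Global Aggregation}
Summing over the selected UEs, put
\begin{equation}\label{agg}
\wb^{(n-1)I+t}=\sum_k\bar D_k[n]\,\x_k^t,\qquad 0\le t\le I .
\end{equation}
The server computes and broadcasts the last of these averages.

The sequence $\wb^i$ is the one given by the recursion \cite[Eq.~(23)]{FuKu}, on which the analysis there rests.\footnote{Read literally, \cite[Eq.~(21)]{FuKu} omits the gradient step at an aggregation index, whereas \cite[Eq.~(23)]{FuKu} includes it. Omitting it gives the present model with $I-1$ in place of $I$ and with $i$ counting gradient steps.} The assumptions are also those of \cite{FuKu}, where $f$ stands for $f_G$ or any $f_k$.

\begin{assumption}\label{convex}
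(Strong convexity). For some $\mu>0$ and all $\x,\y$,
$f(\y)\ge f(\x)+\langle\nabla f(\x),\y-\x\rangle+\frac{\mu}{2}\|\y-\x\|^2$.
\end{assumption}

\begin{assumption}\label{smooth}
(Smoothness). The gradient $\nabla f$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{variance}
(Variance). Every local update satisfies $\E\|\g_k^t-\nabla f_k(\x_k^t)\|^2\le\epsilon_v^2$.
\end{assumption}

\begin{assumption}\label{moment}
(Second moment). Every local update satisfies $\E\|\g_k^t\|^2\le\epsilon_s^2$.
\end{assumption}

\begin{remark}\label{quadratic}
If $\x^*$ minimizes $f$, then integrating $\nabla f$ along a segment gives $f(\x)-f(\x^*)\le\frac L2\|\x-\x^*\|^2$. In particular $\mu\le L$. The iterates are square integrable by Assumption \ref{moment}, so all expectations below are finite.
\end{remark}

\subsection{Problem Formulation}

Write $\omega=1-\eta\mu$ and $\Delta_i=\E\|\wb^i-\w^*\|^2$. Theorem 1 of \cite{FuKu} asserts that, under Assumptions 1--4 and for $\eta\le\frac1{2L}$,
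\begin{equation}\label{claim}
\E\big[f_G(\wb^i)-f_G(\w^*)\big]\le B_i,\qquad i\ge1,
\end{equation}
where
\begin{align}
B_i&=\frac L2\bigg[\omega^i\Delta_0+A_1\frac{1-\omega^i}{\eta\mu}\nonumber\\
&\qquad\quad+\eta^2\epsilon_v^2\sum_{l=0}^{i-1}\omega^{i-1-l}\sum_k(\bar D_k^l)^2\bigg],\label{Bi}\\
A_1&=\Big(1+\frac{\zeta}{2\eta}\Big)I^2\eta^2\epsilon_s^2+\frac{\eta L^2\epsilon_w}{2}(\zeta+4\eta),
\end{align}
$\zeta=2\eta(1-2\eta L)$, and $\bar D_k^l=\bar D_k[n]$ for $(n-1)I\le l<nI$. Since $0\le\zeta\le2\eta$, we have
\begin{equation}\label{A1}
I^2\eta^2\epsilon_s^2\le A_1\le\eta^2\big(2I^2\epsilon_s^2+3L^2\epsilon_w\big).
\end{equation}

The last step of \cite[Appendix C]{FuKu} states that $f_k(\wb^i)\ge f_k(\w^*)$, and uses this in the form
\begin{equation}\label{tacit}
F_n(\wb^i)\ge F_n(\w^*),\qquad (n-1)I\le i<nI .
\end{equation}
This holds when $\w^*$ minimizes $F_n$, as it does under full participation with equal data sizes. It does not follow from Assumptions 1--4, and Section \ref{example} shows that \eqref{claim} itself can fail. The task is therefore to prove a bound for all schedules that yields \eqref{claim} whenever \eqref{tacit} holds.

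\section{Two-Phase Convergence Analysis}

\subsection{Convergence Bound}

\begin{theorem}\label{main}
Suppose that Assumptions \ref{convex}, \ref{smooth} and \ref{moment} hold and that $\eta<1/\mu$. Let $\delta$ be any number such that
\begin{equation}\label{delta}
\E\big[F_n(\w^*)-F_n(\wb^{(n-1)I})\big]\le\delta\quad\text{for all }n,
\end{equation}
and put $R=\big((2I-1)\eta\epsilon_s^2+2\delta\big)/\mu$. Then, for all $i\ge0$,
\begin{equation}\label{bound}
\E\big[f_G(\wb^i)-f_G(\w^*)\big]\le\frac L2\Big[\omega^i\Delta_0+(1-\omega^i)R\Big].
\end{equation}
\end{theorem}
\begin{proof}
The argument is given in Appendix \ref{app-main}.
\end{proof}

The following corollary recovers \eqref{claim} and supplies a value of $\delta$ for every schedule.

\begin{corollary}\label{cor}
Suppose that Assumptions 1--4 hold and that $\eta\le\frac1{2L}$. For every $\delta$ satisfying \eqref{delta} and all $i\ge1$,
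\begin{equation}\label{corrected}
\E\big[f_G(\wb^i)-f_G(\w^*)\big]\le B_i+\frac{L\delta}{\mu}(1-\omega^i).
\end{equation}
\begin{enumerate}
\item[(a)] If \eqref{tacit} holds, even just in expectation at the start of each slot, then $\delta=0$ satisfies \eqref{delta}, and \eqref{claim} holds exactly as stated.
\item[(b)] For an arbitrary schedule, let $\rho=\sup_n\sum_k\bar D_k[n]^2$. Then \eqref{delta} is satisfied by
\begin{equation}\label{explicit}
\delta=\frac{L\epsilon_w}{2}\min\Big\{1,\ \frac L\mu(K\rho-1)\Big\}.
\end{equation}
\end{enumerate}
\end{corollary}
\begin{proof}
The deduction is given in Appendix \ref{app-cor}.
\end{proof}

By part (b), the bias is controlled by $\sum_k\bar D_k[n]^2$, the same quantity that the design problem of \cite{FuKu} constrains. For constant weights, part (a) covers every instance in which \eqref{claim} is true throughout the stated range of learning rates.

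\begin{proposition}\label{necessary}
Suppose that $F_n=F$ for all $n\ge1$, and that Assumptions 1--4 hold with the same constants for all $\eta\in(0,\frac1{2L}]$. Then \eqref{claim} holds for all these $\eta$ and all $i$ if and only if $\w^*$ minimizes $F$.
\end{proposition}
\begin{proof}
This is shown in Appendix \ref{app-nec}.
\end{proof}

\subsection{Comparison with Earlier Proofs}

The proofs in \cite{FuKu,Stich,Li,Qu} expand $\|\wb^{i+1}-\w^*\|^2$. Gradients taken at the local models are then paired with the error of their average. Repairing this mismatch calls for smoothness of the local losses and a bound on the spread of the local models. The noise is handled separately, using that it is uncorrelated across UEs.

Our proof expands $\|\x_k^{t+1}-\w^*\|^2$, so each gradient is paired with the point at which it was taken. Phase I concerns one UE running ordinary SGD. In Phase II the UEs' losses add up to $F_n$, because they are all evaluated at the same broadcast model. No two local models are ever compared. Assumption \ref{variance} and independence across UEs are not used, and the constant $L$ appears only in the last line.

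Averaging in this way cannot show that the noise decreases with the number of UEs, as noted in \cite[Section 2.1]{Stich}. We therefore do not recover the linear speedup of \cite{Stich,Qu}. Nothing is lost relative to \eqref{claim}, since by \eqref{A1} the constant $A_1$ alone covers our combined noise and drift term $(2I-1)\eta^2\epsilon_s^2$.

\section{Numerical Example}\label{example}

\subsection{Settings}

Take $d=1$, $K=3$ and $f_k(w)=\frac12(w-c_k)^2$ with $(c_1,c_2,c_3)=(1,1,-2)$. All samples of a UE are identical, so the gradients are exact. Then $f_G(w)=\frac32w^2+3$ and $w^*=0$, and we may take $\mu=1$, $L=3$, $\epsilon_v=0$ and $\epsilon_w=4$. Let $\bar w^0=0$ and $\eta\le\frac16$. All iterates stay in $[-2,1]$, so Assumption \ref{moment} holds with $\epsilon_s=3$.

We consider two constant schedules and write $m=\sum_k\bar D_k[n]c_k$.
\begin{enumerate}
\item The data sizes are equal and only UEs 1 and 2 participate, so $m=1$.
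\item All UEs participate with data sizes in the ratio $2:2:1$, so $m=\frac25$.
\end{enumerate}

\subsection{Results}

By \eqref{local} and \eqref{agg}, $\bar w^{i+1}=\omega\bar w^i+\eta m$. Hence $\bar w^i=(1-\omega^i)m$ and
\begin{equation}\label{exact}
f_G(\bar w^i)-f_G(w^*)=\tfrac32m^2(1-\omega^i)^2 .
\end{equation}
On the other hand, \eqref{A1} gives $B_i\le(27I^2+162)\eta$ for all $i$. Thus, for every $I$, the bound \eqref{claim} fails once $\eta$ is small and $i$ is large. For instance, let $I=2$, $\eta=10^{-4}$ and $i\ge10^4$, so that $\omega^i<\frac12$. Then $B_i\le0.027$, while the error \eqref{exact} exceeds $0.375$ for the first schedule and $0.06$ for the second. The first schedule has equal data sizes, so weighting $f_G$ by data size would not repair the statement.

The example also shows that the bias term is sharp. Up to a constant, $F_n(w)$ equals $\frac12(w-m)^2$, so $\delta=m^2/2$ satisfies \eqref{delta}. As $i\to\infty$, the error \eqref{exact} tends to $\frac32m^2=L\delta/\mu$, while the remaining terms of \eqref{bound} and \eqref{corrected} are $O(\eta)$. The coefficient of $\delta$ therefore cannot be multiplied by any constant smaller than one.

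\section{Conclusion}

This paper derived a convergence bound for FL with scheduled participation from two single-user estimates and one averaging step. The bound implies that of \cite{FuKu} under the inequality on which the original proof relies, and it is linear in the number of local updates. Without that inequality the original statement is false, and the same proof gives the missing bias term with its optimal coefficient.

\appendices

\section{Proof of Theorem \ref{main}}\label{app-main}
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

Fix a slot $n$, and write $r=(n-1)I$ and $\y=\wb^r$.

\subsection{Phase I: One User}

Fix a selected UE $k$ and let $0\le t<I$. Since $\nabla f_k(\y)$ is the conditional mean of $\g_k^0$, we have $\E\|\nabla f_k(\y)\|^2\le\epsilon_s^2$. Convexity and the Cauchy--Schwarz inequality then give
\begin{align}
\E\big[f_k(\y)-f_k(\x_k^t)\big]&\le\E\langle\nabla f_k(\y),\y-\x_k^t\rangle\nonumber\\
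&=\eta\sum_{j<t}\E\langle\nabla f_k(\y),\g_k^j\rangle\le t\eta\epsilon_s^2 .\label{drop}
\end{align}
Put $e_k^t=\E\|\x_k^t-\w^*\|^2$. Expanding the square in \eqref{local}, and then using Assumptions \ref{convex} and \ref{moment} followed by \eqref{drop}, we get
\begin{align}
e_k^{t+1}&=e_k^t+2\eta\,\E\langle\nabla f_k(\x_k^t),\w^*-\x_k^t\rangle+\eta^2\E\|\g_k^t\|^2\nonumber\\
&\le\omega e_k^t+2\eta\,\E\big[f_k(\w^*)-f_k(\x_k^t)\big]+\eta^2\epsilon_s^2\nonumber\\
&\le\omega e_k^t+2\eta\,\E\big[f_k(\w^*)-f_k(\y)\big]+(2t+1)\eta^2\epsilon_s^2 .\label{step}
\end{align}

\subsection{Phase II: Averaging}

Let $e^t=\sum_k\bar D_k[n]e_k^t$. Averaging \eqref{step}, and using \eqref{delta} and $2t+1\le2I-1$, gives $e^{t+1}\le\omega e^t+\eta\mu R$, that is, $e^{t+1}-R\le\omega(e^t-R)$. Now $e^0=\Delta_r$, and $\Delta_{r+t}\le e^t$ by \eqref{agg} and convexity of the squared norm. Since $\omega>0$, it follows that
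\begin{equation}
\Delta_{r+t}-R\le\omega^t(\Delta_r-R),\qquad 0\le t\le I .
\end{equation}
Applying this in successive slots yields
\begin{equation}\label{distance}
\Delta_i\le\omega^i\Delta_0+(1-\omega^i)R,\qquad i\ge0 .
\end{equation}
By Remark \ref{quadratic}, the left side of \eqref{bound} is at most $\frac L2\Delta_i$. \hfill$\square$

\section{Proof of Corollary \ref{cor}}\label{app-cor}

Theorem \ref{main} applies because $\eta\le\frac1{2L}<\frac1\mu$. Since $2I-1\le I^2$, \eqref{A1} gives $R\le A_1/(\eta\mu)+2\delta/\mu$. The last term of \eqref{Bi} is nonnegative, so \eqref{corrected} follows, and with it part (a).

For part (b), the left side of \eqref{delta} is at most $\gamma_n=F_n(\w^*)-\min F_n$. By Remark \ref{quadratic},
\begin{equation*}
\gamma_n\le\sum_k\bar D_k[n]\big(f_k(\w^*)-f_k(\w_k^*)\big)\le\frac{L\epsilon_w}{2}.
\end{equation*}
Also, $F_n$ is $\mu$-strongly convex, and minimizing its quadratic lower bound at $\w^*$ gives $\gamma_n\le\|\nabla F_n(\w^*)\|^2/(2\mu)$. We have $\sum_k\nabla f_k(\w^*)=0$ and $\|\nabla f_k(\w^*)\|^2\le L^2\epsilon_w$. Hence, by the Cauchy--Schwarz inequality,
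\begin{align*}
\|\nabla F_n(\w^*)\|^2&=\Big\|\sum_{k=1}^K\Big(\bar D_k[n]-\frac1K\Big)\nabla f_k(\w^*)\Big\|^2\\
&\le\Big(\sum_{k=1}^K\bar D_k[n]^2-\frac1K\Big)KL^2\epsilon_w .
\end{align*}
The two bounds on $\gamma_n$ give \eqref{explicit}. \hfill$\square$

\section{Proof of Proposition \ref{necessary}}\label{app-nec}

If $\w^*$ minimizes $F$, then Corollary \ref{cor}(a) applies. Conversely, assume \eqref{claim} for all $\eta$ and $i$. By \eqref{A1}, and because the last term in the bracket of \eqref{Bi} is at most $\eta\epsilon_v^2/\mu$, we have $\limsup_iB_i=O(\eta)$. Strong convexity of $f_G$ then gives $\limsup_i\E\|\wb^i-\w^*\|^2=O(\eta)$.

Let $\mathbf u$ minimize $F$. The derivation of \eqref{distance} does not use the optimality of $\w^*$, so it applies with $\mathbf u$ in place of $\w^*$ and $\delta=0$. Hence $\limsup_i\E\|\wb^i-\mathbf u\|^2=O(\eta)$ as well. By the triangle inequality, $\|\mathbf u-\w^*\|^2=O(\eta)$, and letting $\eta\to0$ gives $\mathbf u=\w^*$. \hfill$\square$

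\end{document}
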